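# Symmetric Two-Description Coding of Colored Gaussian Sources: A Short Proof of the Two-Parameter Spectral Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Østergaard, Kochman and Zamir expressed the symmetric two-description rate-distortion function of parallel and stationary Gaussian sources, under mean squared error, through two Lagrange multipliers and a root of a cubic. We give a short proof of this result. Like the original, it starts from the distortion-allocation formula of Chen, Tian and Diggavi. Once one of the two noise variances is minimized out, the condition on the other is a strictly increasing scalar equation. This gives global optimality and uniqueness, and it shows that the relevant root of the cubic is always the smallest real one. The proof covers all positive distortion targets, and treats parallel sources and stationary sources with an integrable spectral density together.

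**Index Terms.** Multiple-description coding, rate-distortion theory, Gaussian sources, reverse water-filling, Lagrange multipliers.

## I. Introduction

In multiple-description (MD) coding, a source is represented by two messages. Either message alone must allow a reconstruction within a *side* distortion, and the two together must allow one within a *central* distortion. The problem is *symmetric* when the messages have equal rates and equal side distortions. The least rate per message is then a function of two distortions, called the symmetric MD rate-distortion function (RDF).

El Gamal and Cover [1] gave a coding scheme for memoryless sources, and Ozarow [2] proved it optimal for a white Gaussian source under mean squared error. Sources with memory were studied at high resolution by Dragotti et al. [3], and vector sources under covariance constraints by Wang and Viswanath [4]. Chen, Tian and Diggavi [5] showed that the RDF of a stationary Gaussian source is the least average of Ozarow's rate over all ways of allocating the distortions to frequencies. They did not solve this minimization.

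The symmetric case was solved by Østergaard, Kochman and Zamir [6, Lemmas 1 and 2, Theorem 1, Proposition 4]. In their solution, two multipliers determine a threshold on the source spectrum. Frequencies below the threshold receive no rate, and above it the optimal noise spectra are given by a root of a cubic. Their proof, the only one we know of, has three parts:

- It examines the Karush–Kuhn–Tucker (KKT) conditions on each face of a triangular region and checks a Hessian.
- It selects the root by factoring the discriminant of the cubic and treating each sign separately. One case requires the successive derivatives of a polynomial of degree seven.
- It passes from vectors to processes by an eigenvalue limit, which is given in outline.

In this paper we prove the same result by a shorter route. The cubic arises from clearing the denominators in a stationarity equation. Before they are cleared, the equation reads $H(y)=1$, where $H$ is visibly increasing. The global minimum and the choice of root both follow from this fact. Below the threshold, two elementary inequalities show that zero rate is optimal. Since the minimization is global at each frequency, it can simply be integrated, so no further limiting argument is needed.

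The noise coordinates, the threshold and the closed-form expressions are all due to [6]. The passage from pointwise to constrained optimality is standard Lagrangian duality [7], [8]. Our contribution is the argument in Sections IV-A and IV-B. The only coding theorem we import is the allocation formula of [2], [5], and no result of [6] is assumed. We do not revisit the time-domain scheme of [6], which takes the optimal spectra as its input.

Section II fixes the setting and states the allocation formula, and Section III rewrites it in terms of noise variances. Section IV proves the two-parameter form, and Section V concludes. Two routine verifications are placed in the appendices.

## II. Preliminaries

### A. Gaussian Sources and Their Levels

We consider two kinds of zero-mean Gaussian sources, each of finite positive variance. The first consists of $K$ independent memoryless components with variances $\eta(1),\dots,\eta(K)\ge0$. The second is a stationary process with power spectral density $\eta(\omega)=S_X(e^{j\omega})$. We call the values of $\eta$ *levels*, and write

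$$
\langle f\rangle=\frac1K\sum_{k=1}^K f(k)
\qquad\text{or}\qquad
\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega ,
$$

respectively. In both cases $0<\langle\eta\rangle<\infty$. A memoryless vector source with correlated components reduces to the first kind by an orthogonal transformation, which preserves rates and squared errors. Its levels are the eigenvalues of its covariance matrix.

Logarithms are natural, and inequalities between vectors are componentwise.

### B. The Symmetric MD RDF

Let $\mathbf D=(D_S,D_C)$ with $D_S,D_C>0$. A rate is achievable if a long enough source block can be mapped to two messages of that rate, such that each message alone gives mean squared error at most $D_S$ and both together give at most $D_C$. Rates and errors are measured per scalar sample. The RDF $\mathcal R(\mathbf D)$ is the infimum of the achievable rates.

### C. The Allocation Formula

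For a level $\eta>0$, a pair $(s,c)$ of side and central distortions is *non-degenerate* if

$$
0<s\le\eta,\qquad c>0,\qquad 2s-\eta\le c\le\frac{\eta s}{2\eta-s}. \tag{1}
$$

For such a pair, Ozarow's rate [2] is

$$
R_{\rm white}(\eta,s,c)=\frac14\log\frac{\eta(\eta-c)^2}{4c(s-c)(\eta-s)}, \tag{2}
$$

with the value $0$ at $s=c=\eta$. A level $\eta=0$ is assigned zero rate and zero distortions throughout.

**Proposition 1** (Chen, Tian and Diggavi [5]). *For the sources of Section II-A,*

$$
\mathcal R(\mathbf D)=\inf\,\langle R_{\rm white}(\eta,s,c)\rangle , \tag{3}
$$

*where the infimum is over measurable functions $s,c$ of the component or frequency that satisfy (1) wherever $\eta>0$, and for which $\langle s\rangle\le D_S$ and $\langle c\rangle\le D_C$.*

For stationary sources this is the symmetric case of [5, Theorem 4]. We quote it in the form that serves as the starting point of [6, Sections II-C and IV].

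## III. The Allocation Problem in Differential Form

The test channel of [6] adds one noise to both descriptions and a second noise with opposite signs. We denote their variances by $x$ and $y$. For $\eta>0$, define the triangle

$$
T_\eta=\{(x,y):0<x\le y\le\eta/2\}
$$

and the functions

$$
r=\frac14\log\frac{\eta^2}{4xy},\qquad s=x+y,\qquad c=\frac{\eta x}{\eta-y}. \tag{4}
$$

On $T_\eta$ we have $r\ge0$, with equality only at the *corner* $(\eta/2,\eta/2)$, where $s=c=\eta$.

**Proposition 2** (cf. [6, Proposition 2]). *The map $(x,y)\mapsto(s,c)$ is a bijection from $T_\eta$ onto the non-degenerate pairs, and $R_{\rm white}(\eta,s,c)=r$.*

*Proof:* See Appendix A. ∎

An *allocation* is a measurable choice of a point of $T_\eta$ for each component or frequency with $\eta>0$. By Propositions 1 and 2,

$$
\mathcal R(\mathbf D)=\inf\{\langle r\rangle:\ \langle s\rangle\le D_S,\ \langle c\rangle\le D_C\}, \tag{5}
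$$

where the infimum is over allocations.

## IV. The Optimal Spectra in Terms of Two Multipliers

### A. A Single Level

Fix $\eta>0$ and $\lambda=(\lambda_1,\lambda_2)\ge0$. We minimize over $T_\eta$ the Lagrangian

$$
\mathcal L(x,y)=r+\lambda_1s+\lambda_2c .
$$

Here $\lambda_1$ weights the side distortion and $\lambda_2$ the central one, as in the solution formulas of [6].

**Definition 1** ([6]). The level $\eta$ is *supported* if $2(\lambda_1+2\lambda_2)\eta>1$.

**Lemma 1.** *If $\eta$ is not supported, the corner is the unique minimizer of $\mathcal L$ over $T_\eta$.*

*Proof:* We have $x+y\ge2\sqrt{xy}$ and $4y(\eta-y)\le\eta^2$. Since $4xy=\eta^2e^{-4r}$, these give

$$
s\ge\eta e^{-2r},\qquad c\ge\frac{4xy}{\eta}=\eta e^{-4r},
$$

which are Shannon's bounds for the side and central decoders. Using $e^{-t}\ge1-t$,

$$
\mathcal L\ \ge\ (\lambda_1+\lambda_2)\eta+\bigl[1-2(\lambda_1+2\lambda_2)\eta\bigr]r\ \ge\ (\lambda_1+\lambda_2)\eta .
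$$

The right side is the value at the corner. At any other point $r>0$. Then the first inequality is strict if $\lambda\ne0$, and the second is strict if $\lambda=0$. ∎

Now let $\eta$ be supported, so that $\lambda\ne0$. For $0\le y<\eta$, define

$$
H(y)=4\lambda_1y+\frac{\lambda_2\eta\,y}{(\eta-y)\bigl((\lambda_1+\lambda_2)\eta-\lambda_1y\bigr)} . \tag{6}
$$

In the fraction, the numerator is nonnegative and nondecreasing, and both factors of the denominator are positive and nonincreasing. Hence $H'\ge4\lambda_1$. If $\lambda_1=0$, then $H(y)=y/(\eta-y)$. In all cases $H'>0$.

**Lemma 2.** *If $\eta$ is supported, then $\mathcal L$ has a unique minimizer $(\Theta_+,\Theta_-)$ over $T_\eta$. It is determined by*

$$
H(\Theta_-)=1,\qquad
\Theta_+=\frac{\eta-\Theta_-}{4(\lambda_1+\lambda_2)\eta-4\lambda_1\Theta_-}. \tag{7}
$$

*It is not the corner, and it is interior to $T_\eta$ if $\lambda_1,\lambda_2>0$.*

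*Proof:* We minimize over the larger set $\{x>0,\ 0<y<\eta\}$, and then check that the minimizer lies in $T_\eta$. Put $w(y)=\lambda_1+\lambda_2\eta/(\eta-y)>0$, so that

$$
\mathcal L=\frac14\log\frac{\eta^2}{4xy}+w(y)\,x+\lambda_1y .
$$

For fixed $y$, the unique minimum over $x>0$ is at $x=1/(4w(y))$. Its value is

$$
\ell(y)=\frac14\log\frac{\eta^2w(y)}{y}+\frac14+\lambda_1y,
$$

and differentiation gives

$$
4y\,\ell'(y)=\frac{y\,w'(y)}{w(y)}-1+4\lambda_1y=H(y)-1 .
$$

We have $H(0)=0$ and, because $\eta$ is supported,

$$
H(\eta/2)-1=\frac{\lambda_1\bigl[2(\lambda_1+2\lambda_2)\eta-1\bigr]}{\lambda_1+2\lambda_2}\ \ge0 .
$$

Since $H$ is strictly increasing, $H=1$ has exactly one solution $\Theta_-$ in $(0,\eta)$. It satisfies $\Theta_-\le\eta/2$, strictly if $\lambda_1>0$. The function $\ell$ strictly decreases before $\Theta_-$ and strictly increases after it. Thus (7) is the unique minimizer over the larger set.

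It remains to compare $\Theta_+$ with $\Theta_-$. If $\lambda_1=0$, then $\Theta_-=\eta/2$ and $\Theta_+=1/(8\lambda_2)<\eta/2$. If $\lambda_1>0$, the conditions $x\,\partial_x\mathcal L=y\,\partial_y\mathcal L=0$ at the minimizer read

$$
\lambda_1\Theta_++\lambda_2c=\frac14=\lambda_1\Theta_-+\lambda_2c\,\frac{\Theta_-}{\eta-\Theta_-}.
$$

As $\Theta_-/(\eta-\Theta_-)<1$, they give $\Theta_+\le\Theta_-$, strictly if $\lambda_2>0$. ∎

From now on, $\Theta_\pm(\lambda,\eta)$ denotes the minimizer at any level. It is given by (7) if $\eta$ is supported, and $\Theta_+=\Theta_-=\eta/2$ otherwise.

**Remark 1.** If only $\lambda_1$ is positive, then $\Theta_+=\Theta_-=\min\{1/(4\lambda_1),\eta/2\}$. If only $\lambda_2$ is positive, then $\Theta_-=\eta/2$ and $\Theta_+=\min\{1/(8\lambda_2),\eta/2\}$. These are the reverse water-filling solutions for the side and central decoders, respectively.

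### B. The Closed Form

Let $\eta$ be supported and $\lambda_1>0$. Clearing the denominators in $H(y)=1$ gives the cubic

$$
\begin{aligned}
P(y)&=(4\lambda_1y-1)(\eta-y)\bigl((\lambda_1+\lambda_2)\eta-\lambda_1y\bigr)+\lambda_2\eta y\\
&=4\lambda_1^2\,(y^3+a_2y^2+a_1y+a_0),
\end{aligned} \tag{8}
$$

where

$$
a_2=-\frac{4(2\lambda_1+\lambda_2)\eta+1}{4\lambda_1},\qquad
a_1=\frac{(\lambda_1+\lambda_2)(1+2\lambda_1\eta)\eta}{2\lambda_1^2},\qquad
a_0=-\frac{(\lambda_1+\lambda_2)\eta^2}{4\lambda_1^2}.
$$

This is the cubic of [6]. As there, set

$$
p=\frac{a_1}3-\frac{a_2^2}9,\qquad
q=\frac{a_1a_2-3a_0}6-\frac{a_2^3}{27},\qquad
\Xi=q^2+p^3 .
$$

When $\Xi<0$, let $\phi\in(0,\pi)$ be the argument of $q+j\sqrt{-\Xi}$, so that $\cos\phi=q/|p|^{3/2}$.

**Lemma 3.** *If $\eta$ is supported and $\lambda_1>0$, then $\Theta_-$ is the smallest real root of $P$, and it is a simple root. Explicitly, with real cube roots,*

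$$
\Theta_-=\frac{(2\lambda_1+\lambda_2)\eta}{3\lambda_1}+\frac1{12\lambda_1}+
\begin{cases}
\sqrt[3]{q+\sqrt\Xi}+\sqrt[3]{q-\sqrt\Xi}, & \Xi\ge0,\\[1mm]
-\sqrt{|p|}\,\bigl(\cos\frac\phi3+\sqrt3\sin\frac\phi3\bigr), & \Xi<0.
\end{cases} \tag{9}
$$

*Proof:* The first line of (8) shows that $P(y)<0$ for $y\le0$. On $[0,\eta)$, $P$ is $H-1$ times a positive polynomial, and $H'>0$. This proves the first claim.

The first two terms of (9) sum to $-a_2/3$. The substitution $y=t-a_2/3$ turns $P=0$ into $t^3+3pt-2q=0$, whose roots are classical [9, Section 3.8.2].

- If $\Xi>0$, the only real root is the sum of cube roots in (9).
- If $\Xi=0$, the roots are $2\sqrt[3]q,\,-\sqrt[3]q,\,-\sqrt[3]q$, and only the first can be simple.
- If $\Xi<0$, the roots are $2\sqrt{|p|}\cos\frac{\phi+2\pi m}3$ for $m=0,1,2$. Only $m=1$ gives a cosine below $-\frac12$, so this root is the smallest. Expanding its cosine gives (9). ∎

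### C. Parallel and Stationary Sources

We now use the same $\lambda$ at every level of the source. With $\Theta_\pm=\Theta_\pm(\lambda,\eta)$, and zero levels contributing zero, define

$$
R(\lambda)=\Bigl\langle\frac12\log\frac{\eta}{2\sqrt{\Theta_+\Theta_-}}\Bigr\rangle,\qquad
D_S(\lambda)=\langle\Theta_++\Theta_-\rangle,\qquad
D_C(\lambda)=\Bigl\langle\frac{\eta\,\Theta_+}{\eta-\Theta_-}\Bigr\rangle , \tag{10}
$$

and let $\mathbf D(\lambda)=(D_S(\lambda),D_C(\lambda))$. Averaging Lemmas 1 and 2 shows that every allocation satisfies

$$
\langle r\rangle+\lambda_1\langle s\rangle+\lambda_2\langle c\rangle\ \ge\ R(\lambda)+\lambda\cdot\mathbf D(\lambda). \tag{11}
$$

Equality holds only if the allocation equals $(\Theta_+,\Theta_-)$ almost everywhere. The next lemma says that the multipliers can be matched to any target.

**Lemma 4.** *The quantities in (10) are finite and continuous in $\lambda\ge0$. For every $\mathbf D>0$ there is a $\lambda\ge0$ such that*

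$$
\mathbf D(\lambda)\le\mathbf D,\qquad \lambda\cdot(\mathbf D(\lambda)-\mathbf D)=0. \tag{12}
$$

*Proof:* See Appendix B. ∎

**Theorem 1** (Two-parameter form of the RDF). *Consider parallel Gaussian sources, or a stationary Gaussian source with a spectral density, of finite positive variance. Let $\Theta_\pm$ be given by Lemmas 1–3.*

1. *For every $\lambda\ge0$, the point (10) lies on the symmetric MD RDF: $\mathcal R(\mathbf D(\lambda))=R(\lambda)$.*
2. *For every $\mathbf D>0$,*
$$
\mathcal R(\mathbf D)=\min\{R(\lambda):\ \lambda\ge0,\ \mathbf D(\lambda)\le\mathbf D\}. \tag{13}
$$
*Any $\lambda$ satisfying (12) attains this minimum, and its spectra $\Theta_\pm(\lambda,\eta)$ are the unique optimal allocation in (5), up to null sets.*
3. *If neither target in $\mathbf D>0$ can be lowered without raising the RDF, then $\mathbf D=\mathbf D(\lambda)$ for some $\lambda\ge0$.*

*Proof:* Suppose that $\lambda$ and $\mathbf D$ satisfy (12). By (11), any allocation that meets the targets has

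$$
\langle r\rangle\ \ge\ R(\lambda)+\lambda\cdot(\mathbf D(\lambda)-\mathbf D)=R(\lambda),
$$

with equality only for $(\Theta_+,\Theta_-)$. That allocation does meet the targets. Hence it is the unique optimum in (5), and $\mathcal R(\mathbf D)=R(\lambda)$.

Taking $\mathbf D=\mathbf D(\lambda)$ gives part 1. Part 2 follows from Lemma 4, because each $\lambda$ admitted in (13) gives a feasible allocation in (5). For part 3, the $\lambda$ of Lemma 4 satisfies $\mathbf D(\lambda)\le\mathbf D$ and $\mathcal R(\mathbf D(\lambda))=\mathcal R(\mathbf D)$. Since $\mathcal R$ is nonincreasing in each target, the hypothesis forces $\mathbf D(\lambda)=\mathbf D$. ∎

With finite averages, this is [6, Theorem 1]. With integrals, it is [6, Proposition 4], and (13) is the lower envelope described there. The frequencies that receive positive rate are exactly those with $2(\lambda_1+2\lambda_2)S_X(e^{j\omega})>1$.

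### D. High Resolution

Equation (7) also shows that the optimal spectra flatten as $\lambda_1$ grows.

**Proposition 3.** *If $2\lambda_1\eta>1$, then for every $\lambda_2\ge0$ both $4\lambda_1\Theta_-$ and $4(\lambda_1+\lambda_2)\Theta_+$ lie in the interval $[\,1-1/(2\lambda_1\eta),\,1\,]$.*

*Proof:* The fraction in (6) lies between $0$ and $y/(\eta-y)$. Hence $\Theta_-\le1/(4\lambda_1)$ and

$$
1-4\lambda_1\Theta_-\le\frac{\Theta_-}{\eta-\Theta_-}\le\frac{2\Theta_-}{\eta}\le\frac1{2\lambda_1\eta}.
$$

Also, $4(\lambda_1+\lambda_2)\Theta_+=(\lambda_1+\lambda_2)/w(\Theta_-)$ lies between $1-\Theta_-/\eta$ and $1$. ∎

At each positive level, letting $\lambda_1\to\infty$ recovers the limits in [6, Proposition 5]. The condition $\lambda_1/\sqrt[3]{\lambda_2}\to0$ imposed there is not needed.

### E. Example

Let the spectrum equal $1$ on half of the band and $1/4$ on the other half, and take $\lambda=(1/2,\,2/3)$. The threshold is $3/11$, so only the level $1$ is supported. At that level $H(1/3)=2/3+1/3=1$, which gives $\Theta_-=1/3$ and $\Theta_+=1/6$. Therefore $(s,c)=(1/2,1/4)$ and $r=\frac14\log\frac92$. Averaging over the two halves gives $\mathcal R(3/8,\,1/4)=\frac18\log\frac92$.

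## V. Conclusions and Discussion

The two-parameter form of the symmetric MD RDF follows from the allocation formula and the monotonicity of the single function $H$. This monotonicity reflects a convexity that is not visible in the variables $(x,y)$. In the variables $(\log x,\log y)$ the rate is affine, while $s=x+y$ and $c=\sum_{n\ge0}x(y/\eta)^n$ are sums of exponentials, as in geometric programming [8, Section 4.5]. The function $H-1$ is four times the derivative of $\ell$ with respect to $\log y$.

For computation, bisection of $H(y)=1$ on $(0,\eta/2]$ finds the optimal noise at any supported level, with no case distinction. The argument relies on the symmetric coordinates (4), and we make no claim about unequal rates or unequal side distortions.

## Appendix A: Proof of Proposition 2

The corner maps to $(\eta,\eta)$, where both rates are zero. This is the only pair in (1) with $s=\eta$. Every other pair in (1) satisfies $0<c<s<\eta$. So does the image of every other point of $T_\eta$, because $s-c=y(\eta-s)/(\eta-y)$.

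When $0<c<s<\eta$, the last two equations in (4) have the unique solution

$$
x=\frac{c(\eta-s)}{\eta-c}>0,\qquad y=\frac{\eta(s-c)}{\eta-c}>0 .
$$

For this solution, $y\le\eta/2$ is equivalent to $c\ge2s-\eta$, and $x\le y$ is equivalent to $c(2\eta-s)\le\eta s$. These are the remaining conditions in (1). Finally, $\eta^2/(4xy)$ equals the argument of the logarithm in (2). ∎

## Appendix B: Proof of Lemma 4

*Continuity.* Comparison with the corner shows that the minimizer of $\mathcal L$ has $r\le(\lambda_1+\lambda_2)\eta$. So for fixed $\eta$ and bounded $\lambda$, the minimizers stay in a compact set of the form $T_\eta\cap\{r\le M\}$. If $\lambda^{(n)}\to\lambda$, every limit point of their minimizers is a minimizer at $\lambda$. By uniqueness, $\Theta_\pm$ is continuous in $\lambda$.

The scaling relation $\Theta_\pm(\lambda,\eta)=\eta\,\Theta_\pm(\eta\lambda,1)$ then gives continuity in $\eta>0$, so the integrands in (10) are measurable. They are nonnegative and bounded by $(\lambda_1+\lambda_2)\eta$, $\eta$ and $\eta$, respectively. Finiteness follows, and continuity follows by dominated convergence.

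*Choice of multipliers.* We use the usual argument of maximizing the dual function. Put

$$
G(\lambda)=R(\lambda)+\lambda\cdot(\mathbf D(\lambda)-\mathbf D).
$$

Choose $0<\varepsilon\le1/2$ with $4\varepsilon\langle\eta\rangle\le\min\{D_S,D_C\}$. The allocation $x=y=\varepsilon\eta$ has rate at most $\frac12\log\frac1{2\varepsilon}$ and distortions at most $\mathbf D/2$. By (11),

$$
G(\lambda)\le\frac12\log\frac1{2\varepsilon}-\frac12\,\lambda\cdot\mathbf D .
$$

Thus the continuous function $G$ attains its maximum over $\lambda\ge0$ at some point $\lambda^*$.

Let $\mathbf e$ be a unit vector such that $\lambda'=\lambda^*+t\mathbf e\ge0$ for small $t>0$. Apply (11) at $\lambda^*$ to the allocation $\Theta_\pm(\lambda',\eta)$. This gives

$$
G(\lambda^*)\ \le\ R(\lambda')+\lambda^*\cdot(\mathbf D(\lambda')-\mathbf D)\ =\ G(\lambda')-t\,\mathbf e\cdot(\mathbf D(\lambda')-\mathbf D).
$$

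Since $G(\lambda')\le G(\lambda^*)$, we get $\mathbf e\cdot(\mathbf D(\lambda')-\mathbf D)\le0$. Letting $t\to0$ gives $\mathbf e\cdot(\mathbf D(\lambda^*)-\mathbf D)\le0$.

Both positive coordinate directions are allowed, so $\mathbf D(\lambda^*)\le\mathbf D$. If $\lambda_i^*>0$, the negative $i$th direction is allowed as well, so the $i$th constraint holds with equality. This is (12). ∎
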